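# A Short Convergence Proof for Newton's Method on Second-order Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order coresets reduce the cost of training by replacing the Newton direction of the full data with a weighted sum over a few examples. The main theorem of Pooladzandi, Davini and Mirzasoleiman (2022) concerns an $\alpha$-strongly convex, $\beta$-smooth loss and coresets with error $\epsilon$. It bounds the progress of each step and asserts convergence to a $\beta\epsilon/\alpha$-neighborhood of the minimizer. We prove it with three inequalities, all in the Euclidean norm. The observation is that a coreset Newton step is a gradient step whose error is at most a weighted average of the gradient norm and $\beta\epsilon$. The proof improves the descent constant by a factor $(\beta/\alpha)^2$ and gives an explicit exponential rate. The published descent bound tacitly requires the gradient norm to be at least $\beta\epsilon$. We show that this condition is necessary, and that the radius $\beta\epsilon/\alpha$ is optimal.

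## 1 Introduction

A pass over a large training set is expensive, and many of its examples carry similar information. Coreset methods therefore train on a small weighted subset. AdaCore (Pooladzandi et al., 2022) selects this subset so that its Hessian-preconditioned gradients add up to the full Newton direction, with error at most $\epsilon$. Its main guarantee, Theorem 4.1 of that paper, is that Newton's method with learning rate $\alpha/\beta$ on such subsets approaches the ball of radius $\beta\epsilon/\alpha$ around the minimizer.

A proof has to reconcile two geometries. The error, the assumptions and the conclusion are Euclidean, whereas Newton's method is usually analyzed in the norm of the current Hessian. Existing arguments pass to that norm and convert each quantity back.

We avoid the second geometry. Instead of comparing the coreset step with the exact Newton step, we compare it with the *gradient step* with learning rate $1/\beta$. One triangle inequality controls the preconditioner and the coreset error together. Smoothness then gives descent, and strong convexity gives convergence.

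We first obtain the theorem with its original hypotheses, learning rate and radius. One correction to the printed statement is unavoidable: its descent bound can fail when the gradient norm is below $\beta\epsilon$. We prove a bound that holds at every iteration and implies the printed one in all other cases. The argument also covers the Hessian powers used by AdaHessian. We then give one-dimensional examples showing that the threshold and the radius are exact. The separate results of Pooladzandi et al. on non-convex first-order training are not treated here.

## 2 Related Work

Mirzasoleiman et al. (2020) select coresets that match the full gradient, and Pooladzandi et al. (2022) extend this to preconditioned gradients. The latter proof starts from the Newton-decrement analysis of Boyd & Vandenberghe (2004, §9.5) for the full data. It then bounds the norm of the subset gradient from below and substitutes this into the full-data estimate. However, the substitution leaves a gap, which we describe in Section 4.1.

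Newton's method is commonly studied as a gradient method in the Hessian norm (de Klerk et al., 2017; Karimireddy et al., 2018). The shortest complete route to the theorem that we can extract from earlier work is of this kind. Friedlander & Schmidt (2012, Lemma 2.1) analyze gradient descent with an additive error, and remark in their §1.2 that the analysis transfers to variable norms. Carrying out that transfer and converting back also yields our bounds (7) and (8). Our contribution is to make the transfer unnecessary.

Gradient errors with both a relative and an absolute part are studied by Ajalloeian & Stich (2020) and Vasin et al. (2026). Uschmajew & Vandereycken (2022) treat variable-metric and relatively inexact gradient methods in a common framework. The tools we use are standard. Our matrix estimate is the contraction bound familiar from Richardson iteration, applied to the inverse Hessian. The completed square appears in Friedlander & Schmidt, and the final contraction goes back to Polyak (1963). Once our inequality (6) is squared, the rest is the noise-free case of the argument of Ajalloeian & Stich (Lemma 2 and Theorem 6), which we write out in full. We have not found the reduction (6) in earlier analyses of second-order coresets.

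## 3 Background and Problem Setting

Let $\mathcal L=\sum_{i\in V}l_i$ be a finite sum of twice differentiable losses on $\mathbb R^p$. We assume that $\nabla\mathcal L$ is $\beta$-Lipschitz and that $\mathcal L$ is $\alpha$-strongly convex, with $0<\alpha\le\beta$. Let $w_*$ be its minimizer. For any $w,u$, with $\mathbf g=\nabla\mathcal L(w)$,

$$
\tfrac\alpha2\|u\|^2\le \mathcal L(w+u)-\mathcal L(w)-\langle \mathbf g,u\rangle\le\tfrac\beta2\|u\|^2 .
$$

The lower bound is the definition of strong convexity. The upper bound follows by integrating the gradient along the segment from $w$ to $w+u$. Scaling $u$ to zero shows that every Hessian of $\mathcal L$ has its eigenvalues in $[\alpha,\beta]$. We use the two bounds in the forms

$$
2\beta\big(\mathcal L(w+u)-\mathcal L(w)\big)\le\|\mathbf g+\beta u\|^2-\|\mathbf g\|^2, \tag{1}
$$

$$
\alpha^2\|w-w_*\|^2\le 2\alpha\big(\mathcal L(w)-\mathcal L(w_*)\big)\le\|\mathbf g\|^2. \tag{2}
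$$

Inequality (1) is the upper bound with the square completed. The left half of (2) is the lower bound based at $w_*$. The right half is the lower bound with $u=w_*-w$, together with $\langle\mathbf g,u\rangle+\frac\alpha2\|u\|^2\ge-\|\mathbf g\|^2/(2\alpha)$.

Write $\mathbf g_t,\mathbf H_t$ for the gradient and Hessian of $\mathcal L$ at $w_t$, and $\mathbf g_{t,j},\mathbf H_{t,j}$ for those of $l_j$. Pooladzandi et al. define the preconditioned gradient of a subset $S_t$ with weights $\gamma_{t,j}$ as

$$
\mathbf d_t=\sum_{j\in S_t}\gamma_{t,j}\mathbf H_{t,j}^{-1}\mathbf g_{t,j}. \tag{3}
$$

Their coreset condition, and Newton's method on the subsets, are then

$$
\|\mathbf H_t^{-1}\mathbf g_t-\mathbf d_t\|\le\epsilon,\qquad w_{t+1}=w_t-\eta\,\mathbf d_t,\qquad \eta=\alpha/\beta. \tag{4}
$$

Their theorem asserts convergence to the $\beta\epsilon/\alpha$-neighborhood of $w_*$, together with the descent bound

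$$
\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\frac{\alpha^3}{2\beta^4}\big(\|\mathbf g_t\|-\beta\epsilon\big)^2. \tag{5}
$$

## 4 Coreset Newton Steps as Gradient Steps

We begin with the range in which (5) can hold. We then explain the comparison with gradient descent and state the resulting guarantees.

### 4.1 When the Printed Bound Fails

Inequality (5) is printed without a restriction on $\mathbf g_t$. But if $w_t=w_*$ and $\epsilon>0$, its right side is negative, while no step can lower the loss. It must be read under the condition $\|\mathbf g_t\|\ge\beta\epsilon$. The original proof uses this condition implicitly, when it squares the lower bound $\frac\alpha\beta(\|\mathbf g_t\|-\beta\epsilon)$ on the norm of the subset gradient.

Even in this range, a lower bound on that norm does not by itself show that the step decreases the *full* loss. We therefore work with the error vector, which also controls the direction of the step.

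### 4.2 Comparing with the Gradient Step

The update in (4) can be written as $w_{t+1}=w_t-\frac1\beta(\alpha\mathbf d_t)$. This is gradient descent with learning rate $1/\beta$ and gradient estimate $\alpha\mathbf d_t$. We will show that its error satisfies

$$
\|\mathbf g_t-\alpha\mathbf d_t\|\le(1-\eta)\,\|\mathbf g_t\|+\eta\,\beta\epsilon. \tag{6}
$$

By (1), the loss decreases whenever this error is smaller than $\|\mathbf g_t\|$. The right side of (6) is a weighted average of $\|\mathbf g_t\|$ and $\beta\epsilon$, so it is smaller than $\|\mathbf g_t\|$ exactly when $\|\mathbf g_t\|>\beta\epsilon$. This explains the threshold, and (2) turns the threshold into the radius $\beta\epsilon/\alpha$.

The Hessian enters only through (6). The table compares what each route needs to reach a descent bound.

| Route | Auxiliary objects | Spectral estimates |
|---|---|---|
| Pooladzandi et al. (2022) | Newton decrement, subset gradient, subset Hessian | Four, including one for the subset Hessian |
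| Friedlander & Schmidt (2012), transferred | A Hessian norm and its dual at each iteration | Three: for the step, the gradient and the error |
| This paper | None | One |

### 4.3 Convergence Analysis

**Convergence for Newton's method.** Only (4) is used, so the result applies to the direction (3) and to any other direction of the same accuracy.

**Theorem 4.1.** *Let $\mathcal L$ be twice differentiable, $\alpha$-strongly convex and $\beta$-smooth, and let (4) hold for all $t\ge0$. Then at every iteration*

$$
\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\frac{\alpha}{2\beta^2}\big(\|\mathbf g_t\|^2-\beta^2\epsilon^2\big), \tag{7}
$$

*and (5) holds whenever $\|\mathbf g_t\|\ge\beta\epsilon$. Moreover, for all $t$,*

$$
\|w_t-w_*\|^2\le\Big(\frac{\beta\epsilon}{\alpha}\Big)^2+\frac2\alpha\Big(1-\frac{\alpha^2}{\beta^2}\Big)^t\big(\mathcal L(w_0)-\mathcal L(w_*)\big). \tag{8}
$$

*Thus the distance from $w_t$ to the ball of radius $\beta\epsilon/\alpha$ around $w_*$ tends to zero exponentially fast.*

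No stopping rule is needed. If the method is stopped once $\|\mathbf g_t\|\le\beta\epsilon$, then its last iterate lies in that ball by (2).

**Convergence for AdaHessian.** AdaHessian (Yao et al., 2020) preconditions with a power $k\in[0,1]$ of a Hessian approximation. As in the original analysis, we consider the update without momentum and with learning rate $\alpha^k/\beta$. Let $\mathbf D_t$ be any symmetric matrix with eigenvalues in $[\alpha,\beta]$, such as $\mathbf H_t$ or its diagonal.

**Corollary 4.2.** *For the same $\mathcal L$, suppose that for all $t$*

$$
\|\mathbf D_t^{-k}\mathbf g_t-\mathbf v_t\|\le\beta^{1-k}\epsilon,\qquad w_{t+1}=w_t-\frac{\alpha^k}{\beta}\mathbf v_t. \tag{9}
$$

*Then (8) holds with $1-(\alpha/\beta)^{k+1}$ in place of $1-\alpha^2/\beta^2$. Whenever $\|\mathbf g_t\|\ge\beta\epsilon$, we also have*

$$
\mathcal L(w_{t+1})-\mathcal L(w_t)\le-\frac{\alpha^{k+2}}{2\beta^{k+3}}\big(\|\mathbf g_t\|-\beta\epsilon\big)^2 .
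$$

Pooladzandi et al. do not write out the subset direction for $k<1$, so (9) is our specification of it. It holds for $\mathbf v_t=\mathbf D_t^{1-k}\mathbf d_t$ whenever $\|\mathbf D_t^{-1}\mathbf g_t-\mathbf d_t\|\le\epsilon$, because $\|\mathbf D_t^{1-k}\|\le\beta^{1-k}$.

Appendix A contains both proofs.

## 5 Examples

We answer three questions: (1) can (5) be extended below the threshold; (2) can the radius be reduced; and (3) can the coreset condition refer to a direction other than the one taken? All examples are one-dimensional sums of strongly convex losses. In the first two, $0<\alpha\le\beta$ and $\epsilon>0$ are arbitrary.

**The threshold $\beta\epsilon$ is exact.** Take $l_1=\frac\beta4(w-\epsilon)^2$ and $l_2=\frac\beta4(w+\epsilon)^2$. Then $\mathcal L=\frac\beta2(w^2+\epsilon^2)$ is $\alpha$-strongly convex and $\beta$-smooth, and $\mathbf H_t^{-1}\mathbf g_t=w_t$. The subset $\{1\}$ with weight $1$ gives $\mathbf d_t=w_t-\epsilon$, which has error $\epsilon$. The update is $w_{t+1}=(1-\eta)w_t+\eta\epsilon$, so for $w_t\ge0$,

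$$
2\beta\big(\mathcal L(w_{t+1})-\mathcal L(w_t)\big)=\big((1-\eta)\|\mathbf g_t\|+\eta\beta\epsilon\big)^2-\|\mathbf g_t\|^2 .
$$

For every value of $\|\mathbf g_t\|=\beta w_t$ in $[0,\beta\epsilon)$, the loss strictly increases and (5) fails. The example also attains equality in (6), and in the first inequality of (11) below, for every value of the gradient norm. The comparison with gradient descent therefore gives the exact worst case of one step.

**The radius $\beta\epsilon/\alpha$ is exact.** Fix $0<r<\beta\epsilon/\alpha$, and define $\mathcal L$ by $\mathcal L(0)=\mathcal L'(0)=0$ and

$$
\mathcal L''(w)=\alpha+(\beta-\alpha)\max\{0,\,1-|w-r|/\delta\}.
$$

For small $\delta>0$ we have $0<\mathcal L'(r)\le\alpha r+(\beta-\alpha)\delta/2\le\beta\epsilon$. Since $\mathcal L''(r)=\beta$, the Newton direction at $r$ has length at most $\epsilon$. Put $l_1=\frac\alpha4(w-r)^2$ and $l_2=\mathcal L-l_1$. At $w_0=r$, the subset $\{1\}$ gives $\mathbf d_0=0$ and satisfies (4). Using this subset at every iteration keeps the iterates at distance $r$ from $w_*=0$.

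**The condition must concern the direction taken.** One could instead run Newton's method with the pooled direction $(\sum_j\gamma_{t,j}\mathbf H_{t,j})^{-1}\sum_j\gamma_{t,j}\mathbf g_{t,j}$. The original proof treats a pooled direction and (3) as interchangeable. Theorem 4.1 covers the pooled direction whenever it is within $\epsilon$ of $\mathbf H_t^{-1}\mathbf g_t$, and in particular whenever it agrees with (3).

Accuracy of (3) alone gives no such guarantee. Take $l_1=\frac32(w-1)^2$, $l_2=\frac12(w+1)^2$ and $l_3=(w+1)^2$, so that $\mathcal L=3w^2+3$ and $\eta=1$. The subset $\{1,2\}$ with weights $\frac12$ makes (3) exact, so $\epsilon=0$. Yet the pooled step sends every point to $\frac12\ne w_*$.

## 6 Conclusion

A Newton step with learning rate $\alpha/\beta$ on a second-order coreset is a gradient step whose error obeys (6). This gives a short Euclidean proof of the main AdaCore guarantee, with a better descent constant and an explicit rate. Under the coreset condition, neither the threshold for descent nor the limiting radius can be improved.

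## A Proofs of Theorems

### A.1 Proof of Theorem 4.1

The symmetric matrix $I-\alpha\mathbf H_t^{-1}$ has its eigenvalues in $[0,1-\eta]$, and $\alpha=\eta\beta$. Hence

$$
\|\mathbf g_t-\alpha\mathbf d_t\|\le\|(I-\alpha\mathbf H_t^{-1})\mathbf g_t\|+\alpha\|\mathbf H_t^{-1}\mathbf g_t-\mathbf d_t\|\le(1-\eta)\|\mathbf g_t\|+\eta\beta\epsilon, \tag{10}
$$

which is (6). Apply (1) with $\beta u=-\alpha\mathbf d_t$, and then the convexity of $x\mapsto x^2$:

$$
2\beta\big(\mathcal L(w_{t+1})-\mathcal L(w_t)\big)\le\big((1-\eta)\|\mathbf g_t\|+\eta\beta\epsilon\big)^2-\|\mathbf g_t\|^2\le-\eta\big(\|\mathbf g_t\|^2-\beta^2\epsilon^2\big). \tag{11}
$$

This is (7). It implies (5) when $\|\mathbf g_t\|\ge\beta\epsilon$, because $x^2-y^2\ge(x-y)^2$ for $x\ge y\ge0$, and $\alpha\le\beta$.

Let $\Phi_t=2\alpha(\mathcal L(w_t)-\mathcal L(w_*))-\beta^2\epsilon^2$. Multiplying (11) by $\alpha/\beta$ and using the right half of (2) gives

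$$
\Phi_{t+1}\le\Phi_t-\eta^2\big(\|\mathbf g_t\|^2-\beta^2\epsilon^2\big)\le(1-\eta^2)\,\Phi_t. \tag{12}
$$

Since $1-\eta^2\ge0$, we may iterate this whatever the sign of $\Phi_t$. By the left half of (2),

$$
\alpha^2\|w_t-w_*\|^2-\beta^2\epsilon^2\le\Phi_t\le(1-\eta^2)^t\Phi_0 .
$$

As $\Phi_0\le2\alpha(\mathcal L(w_0)-\mathcal L(w_*))$, this proves (8). $\blacksquare$

### A.2 Proof of Corollary 4.2

Put $\theta=(\alpha/\beta)^k\in(0,1]$. The symmetric matrix $I-\alpha^k\mathbf D_t^{-k}$ has its eigenvalues in $[0,1-\theta]$. As in (10), condition (9) gives

$$
\|\mathbf g_t-\alpha^k\mathbf v_t\|\le(1-\theta)\|\mathbf g_t\|+\alpha^k\beta^{1-k}\epsilon=(1-\theta)\|\mathbf g_t\|+\theta\beta\epsilon .
$$

Applying (1) with $\beta u=-\alpha^k\mathbf v_t$ yields (11) with $\theta$ in place of $\eta$. The descent bound follows as before, since $\theta/(2\beta)\ge\alpha^{k+2}/(2\beta^{k+3})$. Multiplying by $\alpha/\beta$ yields (12) with $(\alpha/\beta)^{k+1}$ in place of $\eta^2$, and hence the bound on $\|w_t-w_*\|$. $\blacksquare$
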